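# Statistical curriculum learning: The minimax risk when the distances are known but unlabeled

Claude

*Autonomous unpublished manuscript*

## Abstract

We study statistical curriculum learning (CL) of a Gaussian mean in $\mathbb R^d$, where $N$ samples are split adaptively between a noisy target and $T$ cleaner sources. We ask what a learner gains from knowing the exact list of source–target distances, without knowing which source has which distance. This *fully localized* class of instances was introduced by Cohen, Meir and Weinberger, who showed by examples that it can make learning unexpectedly easy.

We give an explicit formula for its minimax risk when the sources are accurate and at most one of them nearly coincides with the target. The formula depends on how fast the number of sources grows with the distance. It holds up to constant factors in the risk and in the budget, and up to the risk of estimating a single coordinate. For almost every list, noiseless sources can be cut down to $d+1$ candidates without any target sample. The price of choosing a source is then at most of order $\log d$, whereas it can be of order $\min\{d,\log T\}$ if the distances are known only within a factor of two. When $T$ is polynomial in $d$, one elimination algorithm attains the formula without being given the list. Finally, for random lists, we show that the benefit of exact distances appears when the ratio of source noise to target noise falls below roughly $1/T$.

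## 1 Introduction

A curriculum decides which tasks to train on, and for how long. Xu and Tewari [2] isolated the statistical side of this decision, and Cohen, Meir and Weinberger [1] developed it for Gaussian mean estimation. A source can replace the target if it is less noisy and its mean is nearby, so both works describe an instance by the distances from the sources to the target.

It is then natural to ask how hard the problem is for a *given* unordered list of distances. In [1], the corresponding class is denoted by $\Psi_=(\boldsymbol q)$, and three examples show that the list leaks information. With it, a learner may take a majority vote, project the target samples on a line, or resolve a sign. The one lower bound stated there for this class is proportional to a source variance, and so vanishes for noiseless sources. The other lower bounds in [1, 2] concern larger classes. How much an unlabeled list reveals in general was left undetermined.

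**Contributions.** Let $\sigma_0^2$ denote the noise variance of the target.

- For almost every list and *every* placement of noiseless sources, at most $d+1$ sources can be the nearest one. The cost of selecting a source is thus $O(\sigma_0^2\log(2d)/N)$, however large $T$ is.
- We prove a lower bound for each individual list, by a construction that realizes all $T$ distances exactly. It matches the upper bound unless two sources lie within $\sigma_0/\sqrt N$ of the target. We quantify the effect of that exception and show that it is real.
- We give an elimination algorithm with a moving center that does not use the list. For accurate sources, it matches our lower bound for lists known within a factor of two. If $T\le d^{O(1)}$, it also matches the lower bound for exact lists.
- For a random list and source noise $\sigma=\sigma_0T^{-\alpha}$, we find a transition at $\alpha=1$. The sample complexity scales with $\log T$ on one side and with $\log d$ on the other.

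The closest upper bound is the local bound for exponential weights of Mourtada, Vaškevičius and Zhivotovskiy [3]. It also depends only on the list, and assumes a known dictionary. We are not aware of earlier matching lower bounds for individual lists, or of an earlier appearance of the $\log d$ rate.

**Paper outline.** Section 2 sets up the problem. Section 3 defines the benchmark and bounds the risk of a learner that knows the list. Section 4 presents the algorithm, Section 5 the lower bounds, and Section 6 the noise threshold. Section 7 lists what remains open.

## 2 Problem setting

**The mean estimation problem.** For $t\in\{0,1,\dots,T\}$, with $T\ge2$, a sample from model $t$ has law $\mathcal N(\theta_t,\sigma_t^2I_d)$. Model $0$ is the target. The variances are known, with $\sigma_0>0$ and $0\le\sigma_t\le\sigma_0$. A CL algorithm draws at most $N$ samples, choosing each model on the basis of the past, and outputs $\hat\theta$. The minimax risk of a set $\Psi$ of instances $\boldsymbol\theta=(\theta_0,\dots,\theta_T)$ is

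$$L_N(\Psi):=\inf_{\mathcal A}\sup_{\boldsymbol\theta\in\Psi}\mathbb E\|\hat\theta-\theta_0\|^2 ,$$

where the infimum is over CL algorithms. Throughout, $a:=\sigma_0^2/N$. Sampling only the target gives risk $da$.

**Localization sets.** Let $Q_t:=\|\theta_t-\theta_0\|$. A *list* is a vector $\boldsymbol q$ with $0\le q_1\le\dots\le q_T$. We call the squares $u_t:=q_t^2$ its *entries*, and regard entries with different indices as different. Define

$$\Psi_=(\boldsymbol q):=\{\boldsymbol\theta:\ \text{for some permutation }\zeta,\ \ Q_t=q_{\zeta(t)}\text{ for all }t\in[T]\},$$

$$\Psi_\approx(\boldsymbol q):=\{\boldsymbol\theta:\ \text{for some permutation }\zeta,\ \ q_{\zeta(t)}/2\le Q_t\le 2q_{\zeta(t)}\text{ for all }t\in[T]\}.$$

The letters $c,C$ denote positive universal constants, unless stated otherwise.

## 3 The growth of the list and list-based learners

**The benchmark.** Let $n(v):=|\{t:u_t\le v\}|$. For $v\ge u_1$, the *growth* of the list at scale $v$ is

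$$\gamma(v):=\frac{n(2v)}{n(v)} .$$

Every point that could be the target has exactly $n(v)$ sources within distance $\sqrt v$. Well-separated candidates cannot share these sources, so the growth limits the number of candidates at that scale. For $K\ge1$ and real $N>0$, put

$$\rho_K(N):=\sup\Big\{v\ge u_1:\ v\le\frac{\sigma_0^2}{N}\log\big(K\wedge\gamma(v)\big)\Big\},\qquad \sup\emptyset:=0,$$

$$R_K(N):=\frac{\sigma_0^2}{N}\ \vee\ \Big(u_1\wedge\frac{d\sigma_0^2}{N}\Big)\ \vee\ \rho_K(N).$$

The middle term is the strong-oracle risk of [1, 2] for noiseless sources. The last term is the cost of finding a good source. The correct cap turns out to be $K=d$ for exact lists and $K=e^d$ for approximate lists.

**Example 1.** Let $u_t=at^{1/3}$. Then $\gamma\le16$, so $R_K(N)\le3a$ for all $T$ and $K$. With equal source variances, the weak-oracle bound of [1] is at least of order $a(d\wedge T^{1/3})$.

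**Example 2.** Let $\boldsymbol q=(0,D,\dots,D)$, as in [2]. Then $R_d(N)\asymp a\vee D^2$ if $D^2\le2a\log(d\wedge T)$, and $R_d(N)=a$ for larger $D$. In view of Corollary 1 below, the lack of monotonicity in the distances that [1] observed for one algorithm is shared by the minimax risk.

**The shortlist.** Given the source means, call $x\in\mathbb R^d$ *feasible* if its distances to them form the list $\boldsymbol q$. The *shortlist* is

$$S:=\{t\in[T]:\ \|x-\theta_t\|=q_1\text{ for some feasible }x\}.$$

It contains the source nearest to the target, and computing it takes no target samples.

Call $\boldsymbol q$ *regular* if every $(d+2)\times(d+2)$ matrix with diagonal entries $u_1$ and off-diagonal entries in $\{u_2,\dots,u_T\}$ is nonsingular.

**Theorem 1.**

1. *For every $q_1\ge0$, the list is regular for Lebesgue-almost every $(q_2,\dots,q_T)$. It is also regular if $q_1<q_2=\dots=q_T$.*
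2. *If $\boldsymbol q$ is regular, then $|S|\le d+1$ for every placement of the sources.*
3. *If $\boldsymbol q$ is regular, the sources are noiseless, and $N\ge2T$, then*
$$L_N(\Psi_=(\boldsymbol q))\le C\,R_d(cN).$$

The proof is in Appendix C. Only the list is generic here, and the sources may be placed by an adversary who has seen it. For the list of Example 2, the factor $\log T$ in the lower bound of [2], which treats $D$ as an upper bound on the distances, becomes $\log(d\wedge T)$ once the distances are exact.

## 4 A moving-center elimination algorithm and risk upper bound

The algorithm of [1] compares the sources with a fixed estimate of the target. It therefore cannot separate sources whose squared distance is below $da$. Algorithm 1 recomputes the reference point from the surviving sources, which lets elimination continue at smaller scales.

Set $A:=10^6$, $\ell:=d+\log T$, $j_0:=-\lceil\log_2T\rceil$, and

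$$r_j:=2^{-j}\sqrt{8Ada},\qquad N_{t,j}:=1+\big\lfloor A\ell\sigma_t^2/r_j^2\big\rfloor .$$

> **Algorithm 1: Elimination with a moving center**
>
> Let $Y$ be the mean of $\lceil N/2\rceil$ target samples, and let $\tau:=\sigma_0^2/\lceil N/2\rceil$. Set $c_j:=Y$ for all $j\le0$. Initially all sources survive.
>
> For $j=j_0,j_0+1,\dots$, as long as $r_j^2\ge a$:
>
> 1. Bring the number of samples of each surviving source $t$ up to $N_{t,j}$, and let $z_{t,j}$ be their mean. If this would exceed the budget, return $c_j$ instead.
> 2. Eliminate every $t$ with $\|z_{t,j}-c_j\|>2r_j$. If no source survives, return $c_j$.
> 3. If $j\ge0$, let $c_{j+1}$ be the average of the surviving $z_{t,j}$, with weights proportional to $\exp(-\|Y-z_{t,j}\|^2/(4\tau))$.
>
> Return the last center.

**The effect of source noise.** A source only needs to be measured to a fraction of its own distance from the target. The budget therefore supports elimination down to the scale

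$$\eta(N):=\inf\Big\{v>0:\ (d+\log T)\max_{\zeta}\sum_{t=1}^T\frac{\sigma_t^2}{u_{\zeta(t)}\vee v}\le N\Big\},$$

where the maximum is over permutations. This quantity plays the role of the elimination curve of [1]. It is zero for noiseless sources, and is never larger than $(d+\log T)\sum_{t\ge1}\sigma_t^2/N$.

**Theorem 2.** *Let $N\ge8T$. For every list $\boldsymbol q$ and every $\boldsymbol\theta\in\Psi_\approx(\boldsymbol q)$, the output of Algorithm 1 satisfies*

$$\mathbb E\|\hat\theta-\theta_0\|^2\le C\min\big\{da,\ R_{e^d}(cN)+\eta(cN)\big\}.$$

The proof is in Appendix D. All rounds use the same target samples, so the number of rounds does not enter the bound.

## 5 Minimax risk lower bounds

**A bound for each list.** Let $\lambda:=1\vee\log(a/q_2^2)$. Thus $\lambda=1$ whenever at most one source is closer to the target than $\sigma_0/\sqrt N$.

**Theorem 3.** *For every list and all source variances, including zero,*

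$$L_N(\Psi_=(\boldsymbol q))\ge\tfrac18R_d(100N)\qquad\text{whenever }R_d(100N)>\lambda a,$$

$$L_N(\Psi_\approx(\boldsymbol q))\ge\tfrac18R_{e^d}(100N)\qquad\text{whenever }R_{e^d}(100N)>a .$$

The proof is in Appendix E. The first bound needs many separated points that all see the same $T$ prescribed distances. We take them to be an orbit of a group of sign changes, and solve for the sources in Fourier coordinates. Each nearby source generates one orbit. All sources that are left over go on the axis fixed by the group.

**Matching bounds.** Theorems 1–3 combine as follows.

**Corollary 1.** *Let $N\ge8T$ and $q_2^2\ge a$. Then*

$$\tfrac18R_d(100N)-a\ \le\ L_N(\Psi_=(\boldsymbol q))\ \le\ C\,R_d(cN)$$

*in each of the following cases.*

1. *The sources are noiseless, $\boldsymbol q$ is regular, and $T$ is arbitrary.*
2. *$T\le d^k$ for some $k\ge1$, and $\eta(cN)\le R_d(cN)$. Here $c$ is a universal constant divided by $k$, no regularity is needed, and Algorithm 1 attains the upper bound.*

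*For all $T$ and all lists, the same inequalities hold with $\Psi_\approx$ and $R_{e^d}$ in place of $\Psi_=$ and $R_d$, provided $N\ge8T$ and $\eta(cN)\le R_{e^d}(cN)$.*

*Proof.* Only case 2 needs an extra step. Since $\gamma\le T\le d^k$, we have $\log\gamma\le k\log(d\wedge\gamma)$, and hence $R_{e^d}(N')\le R_d(N'/k)$ for every $N'>0$. ∎

The two sides are evaluated at different multiples of $N$. This distinction matters, because in Example 2 the risk drops by an unbounded factor when the budget grows by a constant factor.

**Two sources very near the target.** The threshold $\lambda a$ in Theorem 3 cannot be lowered in order.

**Example 3.** Let $q_1=q_2=\varepsilon$, with $\lambda=\log(a/\varepsilon^2)$ large, and put $v:=\lambda a/400$. Let the other distances be $\sqrt v+3\varepsilon i$ for $1\le i\le\sqrt v/(8\varepsilon)$, and let $d\ge T$. Then $\gamma(v)=T/2\ge e^{\lambda/4}$, so $R_d(100N)\ge\lambda a/400$.

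The two sources nearest to the target have distances to any feasible point that differ by at most $2\varepsilon$. The only such pair in the list is $(q_1,q_2)$. Every feasible point is therefore within $2\varepsilon$ of the target. With noiseless sources and $N\ge T$, the minimax risk is at most $4\varepsilon^2$.

## 6 A threshold in the source noise

When $T$ is superpolynomial in $d$, exact and approximate lists can lead to different risks. Theorem 1 assumes noiseless sources, so one may ask how much noise the difference survives. We answer this for a typical list with one perfect source.

Let $q_1=0$, and let the other $T-1$ entries be drawn independently and uniformly from $[D^2,2D^2]$. Let $\sigma_t=\sigma$ for all sources, and define the sample complexity

$$N^*:=\min\{N:\ L_N(\Psi_=(\boldsymbol q))<D^2/8\}.$$

We assume $D^2\le\sigma_0^2/T$, which serves only to make the rounding of sample sizes negligible.

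**Theorem 4.** *Let $C\le d\le T\le e^d$. With probability at least $1-1/T$ over the list, for all $\sigma\in[0,\sigma_0]$,*

$$D^2N^*\ \ge\ c\Big(\sigma_0^2\log d+\min\Big\{\sigma_0^2\log T,\ \frac{\sigma^2T^2}{\log T}\Big\}\Big),$$

$$D^2N^*\ \le\ C\Big(\sigma_0^2\log d+\min\big\{\sigma_0^2\log T+dT\sigma^2,\ d^4\sigma^2T^2\big\}\Big).$$

*In particular, if $\log d=o(\log T)$ and $\sigma=\sigma_0T^{-\alpha}$ with $\alpha$ fixed, then*

$$N^*\asymp\frac{\sigma_0^2}{D^2}\cdot\begin{cases}\log T,&1/2<\alpha<1,\\ \log d,&\alpha>1.\end{cases}$$

The proof is in Appendix F. The threshold is the point at which the budget suffices to measure *a few* sources to within the spacing of the list. Measuring all sources that precisely would cost about $T$ times more.

The algorithm instead measures a few anchors precisely and all other sources coarsely. Each round reduces $s$ candidates to at most $d^{O(1)}\sqrt s$, which allows finer measurements in the next round. The target is sampled only at the end.

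## 7 Future research

Our bounds do not resolve risks below $\sigma_0^2/N$. We also do not claim that the term $\eta$ is optimal when it dominates. Lists with several sources almost on top of the target depend on finer arithmetic, as Example 3 shows, and a formula for them remains open. It would be interesting to extend Theorem 4 to lists without a perfect source. Finally, Algorithm 1 runs in polynomial time, but we know of no efficient way to compute the shortlists in Theorems 1 and 4.

---

**Organization of the appendix.** Appendix A discusses related work, and Appendix B collects notation and basic tools. Appendices C–F prove Theorems 1–4, in that order.

## A Related work

The CL model and the strong oracle are due to [2]. The weak oracle, multi-round source elimination and the set $\Psi_=(\boldsymbol q)$ are due to [1]. With fixed sample sizes, Blanchard, Fermanian and Marienwald [4] combine estimates of many means by testing and aggregation. Chakraborty and Maity [5] find the minimax rate given *labeled upper bounds* on the distances, and study the worst-case cost of not knowing them. Limits of adaptation in multitask classification appear in [6, 7].

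With noiseless sources, our problem is one of model selection aggregation, whose worst-case price is of order $\sigma_0^2\log T/N$ [8, 9]. Building on Catoni's localization [10], Mourtada, Vaškevičius and Zhivotovskiy [3, Theorem 1] bound the risk of exponential weights by a Gibbs average of the squared distances. The noiseless case of Theorem 2 is a close relative of their result. Theorem 3 gives lower bounds for each list, and Theorem 1 shows that a learner who knows the list can do better.

Growth conditions on prior mass are classical in posterior contraction [11]. Local entropy, and estimation through shrinking balls, appear in [12, 13]. Our upper bounds use these ideas.

Recovery from unlabeled measurements has been studied for pairwise distances [14, 15] and for linear measurements [16]. Those uniqueness results take the configuration or the design to be generic, whereas here it is adversarial. The rank argument in Theorem 1 extends the classical one for equilateral sets. Using a group orbit so that all hypotheses see the same distances is the idea behind Slepian's group codes [17].

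## B Notation conventions and basic tools

We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, and $[T]:=\{1,\dots,T\}$. Logarithms are natural unless a base is shown. We use the Chernoff bound

$$\mathbb P[\chi_d^2>y]\le2^{d/2}e^{-y/4}.\tag{1}$$

If $Y\sim\mathcal N(\theta_0,\tau I_d)$ and $r=\|z-\theta_0\|>r^*=\|z^*-\theta_0\|$, then

$$\mathbb P\big[\|Y-z\|\le\|Y-z^*\|\big]\le e^{-(r-r^*)^2/(8\tau)}.\tag{2}$$

Indeed, the event is $2\langle Y-\theta_0,z-z^*\rangle\ge r^2-r^{*2}$, and $\|z-z^*\|\le r+r^*$.

**Lemma 1.** *Let $b=\sigma_0^2/N'$, $v\ge u_1$ and $v>\rho_K(N')$. Then for all $v'\ge v$,*

$$K\wedge\frac{n(v')}{n(v)}\le e^{2v'/b}.$$

*Proof.* Let $m\ge0$ be minimal with $2^mv\ge v'$. By the definition of $\rho_K$, we have $K\wedge\gamma(2^iv)\le e^{2^iv/b}$ for all $i\ge0$. The left side is therefore at most $\prod_{i<m}(K\wedge\gamma(2^iv))\le e^{2^mv/b}\le e^{2v'/b}$. ∎

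**Lemma 2 (Fano's method with adaptive sampling).** *Let $\boldsymbol\theta^{(1)},\dots,\boldsymbol\theta^{(M)}\in\Psi$ have targets at pairwise squared distances at least $v$. For an arbitrary reference instance $\boldsymbol\theta^{(0)}$, set*

$$I:=N\max_{j,t}\frac{\|\theta_t^{(j)}-\theta_t^{(0)}\|^2}{2\sigma_t^2},\qquad 0/0:=0 .$$

*If $I+\log2\le\frac12\log M$, then $L_N(\Psi)\ge v/8$.*

*Proof.* By the chain rule [18, Lemma 15.1], the KL divergence between the laws of the history under $\boldsymbol\theta^{(j)}$ and $\boldsymbol\theta^{(0)}$ is at most $I$, for every policy. So $I$ bounds the mutual information between a uniform index and the history. By Fano's inequality, decoding $\hat\theta$ to the nearest target fails with probability at least $1/2$. On failure, the loss is at least $v/4$. ∎

## C Proof of Theorem 1 (a learner that knows the list)

**Part 1.** Fix $u_1$. There are finitely many ways to fill the off-diagonal positions with the variables $u_2,\dots,u_T$, and each gives a determinant that is a polynomial in them. At $u_2=\dots=u_T=u>u_1$, the matrix has eigenvalues $u_1-u$ and $u_1+(d+1)u$, both nonzero. This proves the second claim. It also shows that none of the polynomials vanishes identically, so the union of their zero sets is null.

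**Part 2.** Suppose that $t_1,\dots,t_{d+2}\in S$ are distinct, and let $x_1,\dots,x_{d+2}$ be corresponding feasible points. Any $d+2$ points are affinely dependent, so there is $\beta\ne0$ with $\sum_j\beta_j=0$ and $\sum_j\beta_jx_j=0$. For every $t$,

$$\sum_j\beta_j\|x_j-\theta_t\|^2=\sum_j\beta_j\|x_j\|^2=:\kappa .$$

Summing over $t\in[T]$ and using feasibility gives $T\kappa=(\sum_j\beta_j)(\sum_tu_t)=0$. Hence the matrix $(\|x_j-\theta_{t_i}\|^2)_{j,i}$ is singular. Its diagonal entries are $u_1$ and its other entries lie in $\{u_2,\dots,u_T\}$, which contradicts regularity.

**Part 3.** If $u_1\ge da$, sample only the target. Otherwise, put $c:=1/1152$, $b:=a/c$ and $v:=2R_d(cN)$. Then $v>u_1\vee\rho_d(cN)$.

Sample each source once and compute $S$. Take a maximal subset $Z\subseteq\{\theta_t:t\in S\}$ whose pairwise distances exceed $4\sqrt v$. Spend the remaining samples, at least $N/2$, on the target, and output the point of $Z$ nearest to their mean.

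By maximality, some $z^*\in Z$ has $\|z^*-\theta_0\|\le5\sqrt v$. Each $z\in Z$ is within $q_1\le\sqrt v$ of a feasible point $x_z$. The closed balls of radius $\sqrt v$ around the points $x_z$ are disjoint, and each contains $n(v)$ sources. Part 2 and Lemma 1 then give, for $s\ge4v$,

$$|\{z\in Z:\|z-\theta_0\|^2\le s\}|\le(d+1)\wedge\frac{n(4s)}{n(v)}\le2e^{8s/b}.$$

Let $s\ge225v$. By (2), a point at squared distance more than $s$ from $\theta_0$ is preferred to $z^*$ with probability at most $e^{-s/(36a)}$. Hence

$$\mathbb P\big[s<\|\hat\theta-\theta_0\|^2\le2s\big]\le2e^{16s/b-s/(36a)}=2e^{-s/(72a)} .$$

Summing over $s=225v\cdot2^i$, $i\ge0$, bounds the risk by $225v+Ca$. ∎

## D Proof of Theorem 2 (the moving-center algorithm)

Each update for $j\ge0$ moves the center by at most $2r_j$. So $\|\hat\theta-c_j\|\le4r_j$ for every center $c_j$, $j\ge0$, that is defined. In particular $\|\hat\theta-Y\|\le4r_0$, and the risk is at most $Cda$.

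Put $c:=1/(1200A)$, $b:=a/c$, and

$$v^*:=b\vee u_1\vee\rho_{e^d}(cN)\vee\eta(cN).$$

It remains to bound the risk by $Cv^*$. Let $J$ be the least $j\ge0$ with $r_j^2\le1600v^*$. If $J=0$, the bound $Cda$ suffices, so assume $J\ge1$. Write $\bar u_t:=u_{\zeta(t)}$ for the entry matched to source $t$, so that $\bar u_t/4\le Q_t^2\le4\bar u_t$.

**A good event.** Draw all source samples in advance. Then $z_{t,j}$ is defined for every source and every round, and is independent of $Y$. Let $\mathcal E$ be the event that $\|z_{t,j}-\theta_t\|\le r_j/100$ for all $t$ and $j$.

By (1), each of these inequalities fails with probability at most $e^{-24\ell}$. There are at most $16\ell$ rounds, so $\mathbb P[\mathcal E^c]\le e^{-d}$. Also $\mathbb P[\|Y-\theta_0\|>r_0]\le e^{-d}$.

The loss is always at most $(\|Y-\theta_0\|+4r_0)^2$. By Cauchy–Schwarz, these two bad events contribute at most $Cda\,e^{-d/2}\le Ca$ to the risk. We exclude them from now on.

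**The algorithm does not stop early.** Let $j<J$, and suppose that $\|c_i-\theta_0\|\le r_i$ for all $i\le j$. This is automatic for $j\le0$.

A survivor of round $i\le j$ has $Q_t\le3.01r_i$, and hence $\bar u_t\le37r_i^2$. So a source that is sampled in a round $i$ with $j_0<i\le j$ satisfies $r_i^2\ge(\bar u_t\vee r_j^2)/148$. The number of source samples required through round $j$ is thus at most

$$T+\frac{A\ell T\sigma_0^2}{r_{j_0}^2}+148A\ell\sum_t\frac{\sigma_t^2}{\bar u_t\vee r_j^2}\le\frac{3N}8 .$$

Here we used $N\ge8T$, $r_{j_0}^2\ge8AT^2da$, $\ell\le Td$ and $r_j^2>\eta(cN)$.

Moreover, the set $B_j:=\{t:\bar u_t\le r_j^2/1600\}$ is nonempty. Its members have $Q_t\le r_j/20$, so they survive all rounds up to and including $j$. Round $j$ is therefore completed.

**The center improves.** Suppose in addition that $j\ge0$. Define

$$F_j:=\{t:\ \bar u_t\le37r_j^2,\ \|z_{t,j}-\theta_0\|>0.4r_j\},$$

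$$W_t:=\exp\Big(\frac{\|Y-\theta_0\|^2-\|Y-z_{t,j}\|^2}{4\tau}\Big).$$

All surviving estimates are within $3r_j$ of $\theta_0$. If $\|c_{j+1}-\theta_0\|>r_j/2$, the survivors in $F_j$ must carry more than $1/30$ of the weight. This implies the event

$$\mathcal G_j:=\Big\{\sum_{t\in F_j}W_t>\frac1{30}\sum_{t\in B_j}W_t\Big\}.$$

The sets $F_j$ and $B_j$ do not depend on $Y$. We bound the probability of $\mathcal G_j$ over $Y$ alone, for fixed source samples in $\mathcal E$.

With $\Delta_t:=\|z_{t,j}-\theta_0\|^2$, we have $\mathbb EW_t=e^{-\Delta_t/(8\tau)}$ and $\mathbb EW_t^{-1}=e^{3\Delta_t/(8\tau)}$. On $F_j$ we have $\Delta_t\ge0.16r_j^2$, and on $B_j$ we have $\Delta_t\le0.0036r_j^2$.

Apply Markov's inequality to the square root of the ratio of the two sums, and then Cauchy–Schwarz. Using $(\sum_{B_j}W_t)^{-1}\le|B_j|^{-2}\sum_{B_j}W_t^{-1}$ and $\tau\le2a$, we obtain

$$\mathbb P[\mathcal G_j]^2\le30\,\frac{n(37r_j^2)}{n(r_j^2/1600)}\,e^{-r_j^2/(110a)} .$$

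By Lemma 1, the minimum of $e^d$ and the ratio of counts is at most $e^{74r_j^2/b}$. Since $r_j\le r_0$, we have $74r_j^2/b<d$. So the ratio itself is at most $e^{74r_j^2/b}\le e^{r_j^2/(220a)}$, and

$$\mathbb P[\mathcal G_j]\le6e^{-r_j^2/(440a)}.$$

**Conclusion.** Let $j$ be the first index in $\{0,\dots,J-1\}$ with $\|c_{j+1}-\theta_0\|>r_{j+1}$, or $j=J$ if there is none. Then the loss is at most $25r_j^2$. The risk is therefore at most

$$25r_J^2+\sum_{0\le j<J}150\,r_j^2e^{-r_j^2/(440a)}+Ca\le Cv^* .\qquad\blacksquare$$

## E Proof of Theorem 3 (lower bounds)

### E.1 Many targets with the same exact list

**Lemma 3 (the orbit lemma).** *Let $M$ be a power of two with $2\le M\le d$. Let $H,w>0$ satisfy*

$$w\le \frac H{2M},\qquad Mw^2\le \frac{u_2H}2 .$$

*Suppose that $(H,H+w]$ contains at least $(M-1)\,n(H/2)$ entries. Then there is a placement of the sources with $M$ feasible points of squared norm at most $H/2$, at pairwise squared distances at least $H$.*

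*Proof.* Let $G:=\mathbb F_2^{\log_2M}$. Index the coordinates of $\mathbb R^M\subseteq\mathbb R^d$ by the characters $\chi:G\to\{\pm1\}$, and let $G$ act by the isometries $(gy)_\chi:=\chi(g)y_\chi$. Write $\mathbf 1$ for the trivial character, and $\hat f(\chi):=M^{-1}\sum_gf(g)\chi(g)$.

Put $k:=n(H/2)$. For $i\in[k]$, define $f_i:G\to\mathbb R$ by setting $f_i(0):=u_i$ and assigning entries from $(H,H+w]$ to the nonzero elements of $G$. There are enough entries that none is used twice, within or across the functions $f_i$. Let $F(0):=0$, and for $g\ne0$ let $F(g):=f_1(g)$. If $k=0$, let $F(g):=H$ for $g\ne0$ instead.

*The targets.* For $\chi\ne\mathbf 1$,

$$\hat F(\chi)\le-H/M+w\le-H/(2M).$$

Define $x_{\mathbf 1}:=0$ and $x_\chi:=\sqrt{-\hat F(\chi)/2}$ for $\chi\ne\mathbf 1$, so that $x_\chi^2\ge H/(4M)$. Since $\sum_\chi\hat F(\chi)=F(0)=0$,

$$\|x\|^2=\tfrac12\hat F(\mathbf 1)\le\tfrac12(1-1/M)(H+w)\le H/2 .$$

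Fourier inversion gives $\|gx-hx\|^2=F(g+h)$, which is at least $H$ for $g\ne h$.

*The orbits of the nearby sources.* Fix $i\in[k]$, and put $y_\chi:=-\hat f_i(\chi)/(2x_\chi)$ for $\chi\ne\mathbf 1$. By Parseval's identity,

$$\begin{aligned}
E_i:=\sum_{\chi\ne\mathbf 1}(y_\chi-x_\chi)^2&=\sum_{\chi\ne\mathbf 1}\frac{(\hat f_i(\chi)-\hat F(\chi))^2}{4x_\chi^2}\le\frac1H\sum_g\big(f_i(g)-F(g)\big)^2\\
&\le\frac{u_i^2+Mw^2\,\mathbb 1\{i\ge2\}}{H}\le u_i .
\end{aligned}$$

The last step uses $u_i\le H/2$ and, for $i\ge2$, $Mw^2\le u_iH/2$. We may therefore set $y_{\mathbf 1}:=\sqrt{u_i-E_i}$. Now

$$\|y-gx\|^2=\|y\|^2+\|x\|^2+\sum_{\chi\ne\mathbf 1}\hat f_i(\chi)\chi(g),$$

which differs from $f_i(g)$ by a constant. At $g=0$ both equal $u_i$, so the constant is zero.

Place one source at each point $hy$, $h\in G$. The squared distances from $gx$ to these sources are $f_i(g+h)$, $h\in G$. For every $g$, this is exactly the multiset of values of $f_i$.

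*The remaining sources.* Each unused entry satisfies $u_t>H/2\ge\|x\|^2$. Place its source on the coordinate axis of $\mathbf 1$, at height $\sqrt{u_t-\|x\|^2}$. Its squared distance from every $gx$ is $u_t$. All $M$ points $gx$ are thus feasible. ∎

**Proposition 1.** *Let $v>0$ and $s\ge1$ satisfy*

$$u_1\le v\le sa,\qquad v\le u_2e^{2s},\qquad e^{10s}\le d\wedge\gamma(v).$$

*Then $L_N(\Psi_=(\boldsymbol q))\ge v/8$.*

*Proof.* Choose a power of two $M\in[e^{3s},2e^{3s})$, and let $p:=\lceil2Me^s\rceil$. Then $M\le d$ and $Mp\le12e^{7s}\le\gamma(v)$.

Split $(v,2v]$ into $p$ intervals of length $w:=v/p$. One of them, say $(H,H+w]$, contains at least

$$\frac{(\gamma(v)-1)\,n(v)}{p}\ge(M-1)\,n(v)\ge(M-1)\,n(H/2)$$

entries. Also $w\le H/(2M)$, and $Mw^2\le v^2e^{-2s}/4\le u_2H/2$.

Lemma 3 gives $M$ instances with identical sources. Apply Lemma 2, with a reference instance that has the same sources and target $0$. Then $I\le v/(2a)\le s/2$, and $s/2+\log2\le\frac12\log M$. ∎

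### E.2 Completion of the proof

**A packing.** Let $a\le v\le da/100$, $s:=v/a$ and $M:=\lceil e^{3s}\rceil$. Then $M\le e^{4s}\le e^{(d-1)/16}$.

Two independent normalized sign vectors in $\mathbb R^{d-1}$ have inner product outside $[-\frac12,\frac12]$ with probability at most $2e^{-(d-1)/8}$. By the union bound, there are points $x_1,\dots,x_M$, orthogonal to a unit vector $e_0$, with

$$\|x_j\|^2=v,\qquad v\le\|x_i-x_j\|^2\le3v\quad(i\ne j).$$

If one placement of the sources is compatible with all these targets, then Lemma 2 gives the lower bound $v/8$, as in Proposition 1.

**The nearest-source term.** Suppose that the benchmark in either claim equals $v:=u_1\wedge(da/100)>a$. Place source $t$ at $\sqrt{u_t-v}\,e_0$. Then every $x_j$ is feasible, which gives the bound for both sets.

**The growth term for $\Psi_=$.** Suppose that $\rho_d(100N)>\lambda a$. Take any $v>\lambda a$ in the set that defines it, and let $s:=v/a>\lambda$. Then $e^{100s}\le d\wedge\gamma(v)$, and $v/u_2\le se^{\lambda}\le e^{2s}$. Proposition 1 gives $L_N(\Psi_=(\boldsymbol q))\ge v/8$. Now take the supremum over $v$.

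**The growth term for $\Psi_\approx$.** Take any $v>a$ in the set that defines $\rho_{e^d}(100N)$. Then $v\le da/100$, and the packing has $M\le\gamma(v)$ points. Place sources at $x_j+q_ie_0$, for $j\in[M]$ and $i\le n(v)$.

Seen from $x_j$, the sources attached to $x_j$ realize the first $n(v)$ entries exactly. The other $(M-1)n(v)$ sources have squared distances in $[v,4v]$. Match them to a fixed set of that many entries in $(v,2v]$, which respects the allowed tolerance. Realize each remaining entry by a source at $\sqrt{u_t-v}\,e_0$.

All $M$ instances lie in $\Psi_\approx(\boldsymbol q)$, so its minimax risk is at least $v/8$. Take the supremum over $v$. ∎

## F Proof of Theorem 4 (the noise threshold)

By scaling, assume $D=1$, so that $T\le\sigma_0^2$. Put $\varepsilon:=1/(12T)$ and $m:=8d^2$. We will repeatedly use the following fact: inside a ball of radius $3$, moving one point by $\delta$ changes a squared distance by at most $12\delta$.

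### F.1 Two properties of a random list

**Lemma 4.** *With probability at least $1-1/T$, the $T-1$ random entries have the following properties.*

- **(P1)** *Every point of $[1,2]$ is within $h:=40(\log T)/T$ of an entry. Every interval of length $y$ contains at most $12Ty+480\log T$ entries.*
- **(P2)** *There are no points $x_1,\dots,x_m,y_1,\dots,y_m$ in a ball of radius $3$ for which the $m^2$ numbers $\|x_i-y_j\|^2$ can be matched, within $\varepsilon$, to $m^2$ different entries.*

*Proof.* Split $[1,2]$ into equal cells of length between $h/2$ and $h$. A cell is empty with probability at most $T^{-10}$. By the Chernoff bound, it holds more than $240\log T$ entries with probability at most $2^{-240\log T}$. A union bound over the cells shows that (P1) fails with probability at most $1/(2T)$.

For (P2), center the ball at the origin, and take an $(\varepsilon/24)$-net of it with at most $(1+144/\varepsilon)^d\le e^{2d^2}$ points. A violation of (P2) yields $2m$ net points whose squared distances match different entries within $2\varepsilon$.

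For fixed net points, sum over the assignments of entries and use independence. Such a matching then has probability at most $(4\varepsilon T)^{m^2}\le e^{-m^2}$. There are at most $e^{4md^2}=e^{m^2/2}$ choices of net points. So (P2) fails with probability at most $e^{-m^2/2}\le1/(2T)$. ∎

Fix a list with these properties and with $u_2>1$, which holds almost surely.

### F.2 The upper bound

Since $R_{e^d}(cN)\le Ca\log T$ and $\eta(cN)\le CdT\sigma^2/N$, Theorem 2 gives

$$N^*\le C(\sigma_0^2\log T+dT\sigma^2).$$

It remains to show that $N^*\le C(\sigma_0^2\log d+d^4\sigma^2T^2)$.

To *measure a source to accuracy $\delta$* means to average $1+\lfloor16d\sigma^2/\delta^2\rfloor$ fresh samples. By (1), the error exceeds $\delta$ with probability at most $e^{-3d}$. The procedure below makes at most $5T$ measurements, so all of them succeed except with probability $5e^{-2d}$. We first analyze it on that event, where all points involved lie within distance $3$ of $\theta_0$. Let $t^*$ be the perfect source.

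**One round.** Start from $S=[T]$. While $s:=|S|>10^4m^6$, set

$$\delta:=\frac{\varepsilon\sqrt s}{100},\qquad B:=1+3.2\sqrt s+480\log T,$$

and do the following.

1. Measure each $t\in S$ to accuracy $\delta$, obtaining $z_t$. Call $i\in S$ *spread* if every interval of length $272\delta$ contains $\|z_t-z_i\|^2$ for at most $B$ indices $t\in S$.
2. If fewer than $m$ indices are spread, keep only those and end the round. Otherwise, choose $m$ spread indices as *anchors*. Measure each anchor $i$ to accuracy $\varepsilon/100$, obtaining $y_i$.
3. Say that $t\in S$ *passes* if there is a point $x_t$ within $\delta$ of $z_t$ whose $m$ squared distances to the points $y_i$ match $m$ different random entries within $\varepsilon$. Keep the anchors and the indices that pass.

If a round leaves $S$ empty or fails to halve it, abort and select an arbitrary source.

**The perfect source is kept.** For every $t\in S$, the number $\|z_t-z_{t^*}\|^2$ is within $24\delta$ of $Q_t^2$. By (P1), an interval of length $272\delta$ contains at most

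$$1+12T\cdot320\delta+480\log T=B$$

of these numbers. Thus $t^*$ is spread. If step 3 is reached and $t^*$ is not an anchor, it passes with $x_{t^*}=\theta_0$.

**Few sources pass.** Fix a point $x_t$ and a matching for each passing $t$. The entry that $t$ uses at anchor $i$ is within $\varepsilon+36\delta\le136\delta$ of $\|z_t-z_i\|^2$.

Since the anchors are spread, any one entry is used by at most $mB$ passing indices. Each passing index uses $m$ entries, so it shares an entry with at most $m^2B$ passing indices, itself included.

If at least $m^3B$ indices passed, a greedy choice would give $m$ of them with pairwise disjoint sets of entries. This contradicts (P2). The new set therefore has size at most $m+m^3B$, which is at most $s/2$ because $s>10^4m^6$.

**The final selection.** The rounds end with $t^*\in S$ and $|S|\le Cd^{12}$. Measure the remaining sources to accuracy $1/10$. Select the one whose measurement is nearest to the mean of $N_0$ target samples. By (2), this is wrong with probability at most $Cd^{12}e^{-0.08N_0/\sigma_0^2}$.

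Take $N_0=\lceil C\sigma_0^2\log d\rceil$. The probability of selecting a source other than $t^*$, including the event of a failed measurement, is then at most $1/50$. Output a fresh sample mean of the selected source, with mean squared error at most $1/50$. Since every $Q_t^2\le2$, the risk is at most $3/50<1/8$.

**The budget.** A round uses at most $2s+Cmd\sigma^2T^2$ samples. The sizes $s$ sum to at most $2T$, and there are at most $\log_2T\le2d$ rounds. Including the final selection, the total is at most

$$C(T+d^4\sigma^2T^2+\sigma_0^2\log d).$$

Since $T\le\sigma_0^2$, this proves the upper bound.

### F.3 The lower bound

We have $\gamma(1)=T\ge d$. Proposition 1, with $v=1$ and $s=(\log d)/10$, shows that $N^*>\sigma_0^2(\log d)/10$. It remains to prove, for $\sigma>0$, that $L_N(\Psi_=(\boldsymbol q))\ge1/8$ whenever

$$N\le c\min\{\sigma_0^2\log T,\ \sigma^2T^2/\log T\}.\tag{3}$$

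**A code with well-separated weights.** Let $k:=\lfloor\log T\rfloor-1\le d-1$ and $M:=2^{\lfloor k/100\rfloor}$. Since $2Me^{-0.02k}<1$, Hoeffding's inequality for a random linear map gives a linear code $G\subseteq\mathbb F_2^k$ of size $M$ whose nonzero words have Hamming weight in $[0.4k,0.6k]$.

Draw $w_1,\dots,w_k$ independently and uniformly from $[2.5/k,\,2.75/k]$, and put $F(g):=\sum_{i:g_i=1}w_i$. Then $F(g)\in[1,2]$ for $g\ne0$. For $g\ne g'$, conditioning on all the $w_i$ except one in which the words differ gives

$$\mathbb P\big[|F(g)-F(g')|\le2h\big]\le16kh .$$

Since $16khM^2<1$, we can fix the $w_i$ so that the values of $F$ are more than $2h$ apart. By (P1), there are then different entries $U(g)$, $g\ne0$, with $|U(g)-F(g)|\le h$.

Let $x_g:=\big(\tfrac12\sqrt{w_i}\,(-1)^{g_i}\big)_{i\le k}$. Then $\|x_g-x_{g'}\|^2=F(g+g')$, and all the $x_g$ have the same squared norm $\nu<1$.

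**The hypotheses.** Index $M$ of the sources by $G$. Under hypothesis $g\in G$, the target and source $g$ are at $x_g$, and each source $g'\ne g$ is at

$$x_g+\sqrt{\frac{U(g+g')}{F(g+g')}}\,(x_{g'}-x_g).$$

This point has squared distance exactly $U(g+g')$ from the target, and lies within $h/2$ of $x_{g'}$.

The set of entries used so far does not depend on $g$. Realize every other entry $u_t$ by a fixed source at $\sqrt{u_t-\nu}\,e_0$, where $e_0$ is a unit vector orthogonal to $\mathbb R^k$. All $M$ instances lie in $\Psi_=(\boldsymbol q)$, and their targets are at pairwise squared distances at least $1$.

As the reference instance, put the target at $0$ and each source $g'$ at $x_{g'}$, and leave the other sources unchanged. In Lemma 2 we then have

$$I\le N\max\Big\{\frac1{2\sigma_0^2},\ \frac{h^2}{8\sigma^2}\Big\}.$$

Under (3), this is at most $200c\log T$, which is at most $\frac14\log M$ for small $c$. Also $\log2\le\frac14\log M$. Hence $L_N(\Psi_=(\boldsymbol q))\ge1/8$. ∎

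**Remark.** Take the $M$ points $x_g$ as the only sources, and the values $F(g)$ as the entries of the list. Then all $M$ points are feasible, and $M$ can be exponential in $d$. So the regularity assumption in Theorem 1 cannot be dropped.
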